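# An adaptive multiple-try Metropolis algorithm that matches every Gaussian hand tuning in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple-try Metropolis sampler can follow a complicated geometry if its proposal covariances are well chosen. We show that this choice can be automated for every target density on $\mathbb R^d$, with no smoothness, tail, shape or mixing assumption. Our algorithm evaluates the unnormalized target $\pi$ and draws repeatedly from an initial law $\nu\leq M\pi$. With probability at least $1-\varepsilon$, its total variation error is at most $\varepsilon$ larger than that of the best hand-tuned sampler that starts from $\nu$ and uses $\tau$ Gaussian tries with scales in $[r,R]$. Its expected cost is $\{dM\tau\varepsilon^{-1}\log(eR/r)\}^{O(d)}$ evaluations, and no algorithm can avoid an exponent linear in $d$. We also prove that every target has a list of $(d/\varepsilon)^{O(d^2)}$ covariances that can replace all other Gaussian proposals, with a loss of at most $\varepsilon$ in the probability flow out of any set.

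*Keywords:* acceptance rate, adaptive MCMC, multi-modality, multiple candidates, oracle inequality, random walk sampler.

## 1. Introduction

Let $\pi$ be a probability density on $\mathbb R^d$, known up to a constant, whose integrals are to be estimated by simulation. The random walk Metropolis algorithm proposes $y\sim\mathcal N(x,\Sigma)$ from the current state $x$ and accepts it with probability
$$\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}.$$
One covariance is inadequate when $\pi$ has several modes, or ridges of different widths and orientations. The multiple-try Metropolis (MTM) algorithm of Liu, Liang and Wong (2000) draws $K$ candidates per iteration, and each may have its own covariance (Casarin, Craiu and Leisen, 2013). The user must then supply $K$ matrices.

Fontaine and Bédard (2022) proposed to learn these matrices during the run, and proved ergodicity on compact state and parameter spaces. Their purpose was to obtain the performance of a well-tuned MTM sampler without tuning it. Ergodicity does not say whether this purpose is met, or whether any algorithm could meet it. A hand tuner may know that a very thin ridge points at a distant mode, whereas an algorithm has to find this out.

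We prove that in each fixed dimension, and from a warm initial law, such knowledge saves at most a polynomial amount of work, whatever the target.

**Related work.** The classical theory of adaptive samplers is asymptotic (Haario, Saksman and Tamminen, 2001; Roberts and Rosenthal, 2007), as is the guarantee of Yang et al. (2019) for component-wise MTM. Hird, Maire and Negrea (2026) and Hofgard and Lindsey (2026) give finite-time guarantees for learning a single preconditioner.

Beyond log-concavity, Vempala and Wibisono (2026) treat bodies satisfying a Poincaré inequality and a volume growth condition. Lee and Santana-Gijzen (2025) treat mixtures of well-mixing components, given a suitable point for each. These results assume structure in the target, and they remain preferable to ours in high dimension. Closest in regime are Vacher, Chehab and Korba (2025), who sample multi-modal targets with polynomially many queries in fixed dimension. For Gaussian mixtures their cost is polynomial in the condition number, while scales enter our bound through a logarithm. Pozza and Zanella (2024) bound the gain from multiple tries for a given tuning.

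We know of no earlier guarantee relative to the best tuning on an arbitrary target.

**Principal contributions.** Let $\mathrm{opt}(\tau)$ be the smallest total variation error attainable from an initial law $\nu$ by MTM steps that use $\tau$ Gaussian tries in total, with covariances between $r^2I$ and $R^2I$. The covariances, correlations and weights may be chosen with full knowledge of $\pi$.

1. Given independent draws from $\nu\leq M\pi$, our algorithm learns a sampler whose law $\hat\nu$ satisfies
$$\|\hat\nu-\pi\|_{\rm TV}\leq \mathrm{opt}(\tau)+\varepsilon \tag{1.1}$$
with probability at least $1-\varepsilon$. It makes $\{dM\tau\varepsilon^{-1}\log(eR/r)\}^{Cd}$ evaluations on average (Theorem 4.1).
2. The number of covariances that a target needs, at additive accuracy $\varepsilon$, is bounded in terms of $d$ and $\varepsilon$ alone (Theorem 4.2). This existence result needs no eigenvalue bounds.
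3. For $d\geq2$ and large $\tau$, any algorithm achieving (1.1) with $\varepsilon=1/8$ needs $c_d(M\tau)^{d-1}$ evaluations on some target (Theorem 4.3).

Our adaptation rule differs from those of Fontaine and Bédard, and its constants are far too large for practical use.

**Paper organization.** Section 2 defines the kernels and the benchmark. Section 3 presents the inequality behind the method, and then the algorithm. Section 4 establishes the three results, and Section 5 discusses their limits. The longer proofs are in Appendix A.

## 2. Background

Throughout, $\preceq$ is the positive semidefinite order, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm of a matrix, and $C$ is an absolute constant. Inner products are those of $L^2(\pi)$.

### 2.1. Metropolis flows

For $\Sigma\succeq0$, the accepted moves of the stationary Metropolis chain have the measure
$$Q_\Sigma(dx,dy)=\min\{\pi(x),\pi(y)\}\,dx\,\mathcal N(x,\Sigma)(dy).$$
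This measure is symmetric, and its marginals are at most $\pi$. Its mass $a(\Sigma)$ is the *acceptance rate*, and $\Phi_\Sigma(A)=Q_\Sigma(A\times A^c)$ is the *flow* out of $A$. For bounded real functions put
$$B_\Sigma(g,h)=\int g(x)h(y)\,dQ_\Sigma,\qquad V_\Sigma(g)=\int|g(x)-g(y)|\,dQ_\Sigma,$$
$$\mathcal E_\Sigma(g)=\frac12\int\{g(x)-g(y)\}^2\,dQ_\Sigma=B_\Sigma(g^2,1)-B_\Sigma(g,g). \tag{2.1}$$
The Cauchy–Schwarz inequality gives $V_\Sigma(g)^2\leq2\mathcal E_\Sigma(g)$. For a $\pi$-reversible kernel $P$ we write $\mathcal E_P(g)=\langle g,(I-P)g\rangle$.

### 2.2. Multiple-try Metropolis

A *$K$-try kernel* with covariances $\Sigma_1,\dots,\Sigma_K\succ0$ is any $\pi$-reversible Markov kernel such that
$$P(x,A)\leq\sum_{k=1}^K\mathcal N(x,\Sigma_k)(A)\qquad\text{whenever }x\notin A.$$
Every reversible sampler that either stays put or moves to one of $K$ candidates with these marginals is of this form. The candidates may be independent, antithetic, quasi-Monte Carlo or coupled in any other way. The selection and acceptance rules are unrestricted.

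Our algorithm uses one particular kernel $P_{\mathcal D}$, defined for a finite list $\mathcal D$ of positive definite matrices. From $x$, draw independent candidates $y_k\sim\mathcal N(x,\Sigma_k)$ for $\Sigma_k\in\mathcal D$, and let $W=\sum_k\alpha(x,y_k)$. Stay at $x$ if $W=0$. Otherwise select $y=y_k$ with probability $\alpha(x,y_k)/W$. Put $x_k^*=x$, draw $x_j^*\sim\mathcal N(y,\Sigma_j)$ independently for $j\neq k$, and let $W^*=\sum_j\alpha(y,x_j^*)$. Accept $y$ with probability $\min\{1,W/W^*\}$.

These weights are locally balanced, as in Gagnon, Maire and Zanella (2023).

**Proposition 2.1.** *Off the diagonal, every $K$-try kernel $P$ and every list $\mathcal D$ satisfy*
$$\pi(dx)P(x,dy)\leq\sum_{k=1}^K Q_{\Sigma_k}(dx,dy),\qquad \pi(dx)P_{\mathcal D}(x,dy)\geq\frac1{|\mathcal D|}\sum_{\Sigma\in\mathcal D}Q_\Sigma(dx,dy).$$

*Proof.* Let $\varphi_k$ be the density of $\mathcal N(0,\Sigma_k)$. The off-diagonal density of $\pi(dx)P(x,dy)$ is at most $\pi(x)\sum_k\varphi_k(y-x)$. It is symmetric, so $\pi(x)$ may be replaced by $\min\{\pi(x),\pi(y)\}$. This is the comparison used by Pozza and Zanella (2024).

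For $P_{\mathcal D}$, moves through candidate $k$ have the symmetric density
$$\min\{\pi(x),\pi(y)\}\,\varphi_k(y-x)\,\mathbb E\big[1/\max\{W,W^*\}\big],$$
where the expectation is over the other candidates and the shadow points. Both $W$ and $W^*$ are at most $|\mathcal D|$. ∎

### 2.3. Hand tuning

Fix an initial law $\nu\leq M\pi$, scales $0<r\leq R$ and an integer $\tau\geq1$. A *hand tuning with budget $\tau$* is a sequence $P^{(1)},\dots,P^{(n)}$, where $P^{(i)}$ is a $K_i$-try kernel and $\sum_iK_i\leq\tau$.We let $\mathrm{opt}(\tau)$ be the infimum of $\|\nu P^{(1)}\cdots P^{(n)}-\pi\|_{\rm TV}$ over the hand tunings whose covariances all satisfy $r^2I\preceq\Sigma\preceq R^2I$. The same infimum without eigenvalue bounds is $\mathrm{opt}_\infty(\tau)$.

The tuning may depend on $\pi$ and $\nu$ in any way. In particular, it may be the result of an arbitrarily long independent pilot run of any adaptive scheme.

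## 3. Description of the algorithm

### 3.1. Motivation

There are two obstacles. First, we do not know which sets are bottlenecks, so we cannot measure the flows that matter. Second, thin proposals pointing in slightly different directions can behave quite differently, so a grid over covariances has size a power of $R/r$.

The first obstacle is removed by a property of Gaussian proposals: *enlarging the covariance reduces the flow out of any set by at most one quarter of the loss in acceptance rate.*

**Proposition 3.1.** *Let $g$ be bounded. There is an absolutely continuous measure $\mu_g$ on $\mathbb R^d$, of mass $\pi(g^2)$, such that*
$$B_\Sigma(g,g)=\int e^{-\xi^\top\Sigma\xi/2}\,\mu_g(d\xi)\qquad\text{for all }\Sigma\succeq0. \tag{3.1}$$
*If $\Sigma'\succeq\Sigma$, then for every measurable $A$,*
$$B_\Sigma(g1_A,g1_{A^c})\leq B_{\Sigma'}(g1_A,g1_{A^c})+\tfrac14\{B_\Sigma(g,g)-B_{\Sigma'}(g,g)\}. \tag{3.2}$$
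*In particular,*
$$\Phi_{\Sigma'}(A)\geq\Phi_\Sigma(A)-\tfrac14\{a(\Sigma)-a(\Sigma')\}. \tag{3.3}$$

*Proof.* Let $g_s=g1_{\{\pi>s\}}$. Since $\min\{\pi(x),\pi(y)\}=\int_0^\infty1_{\{\pi(x)>s\}}1_{\{\pi(y)>s\}}\,ds$,
$$B_\Sigma(g,g)=\int_0^\infty\!\!\int g_s(x)\,\{g_s*\mathcal N(0,\Sigma)\}(x)\,dx\,ds .$$
Plancherel's theorem gives (3.1), where $\mu_g$ has density $\int_0^\infty|\hat g_s|^2ds$ and the Fourier transform is unitary.

Now put $h=g(1_A-1_{A^c})$. Then $4B_\Sigma(g1_A,g1_{A^c})=B_\Sigma(g,g)-B_\Sigma(h,h)$, and likewise for $\Sigma'$. Applying (3.1) to $h$ gives $B_\Sigma(h,h)\geq B_{\Sigma'}(h,h)$, which proves (3.2). Take $g=1$ for (3.3). ∎

Slicing in this way is the usual route to positivity of Metropolis operators (Baxendale, 2005; Rudolf and Ullrich, 2013). Here it is used to compare two different proposals.

By (3.3), it suffices to consider covariances that cannot be enlarged in any direction without a noticeable loss of acceptance. We shall see that few of these are essentially different, and that the relevant ones can be reached from each other by local changes. This removes the second obstacle.

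### 3.2. General algorithm

Choose units so that $r=1$, and put $\kappa=\sqrt d\,R$. Given $\varepsilon\in(0,1/2]$, let $q$ be the smallest integer with
$$q\geq\max\{q_0,\ \log\kappa,\ d\,(32M^2\tau/\varepsilon^2)^4\}, \tag{3.4}$$
where $q_0$ is a sufficiently large absolute constant. Set
$$\eta=q^{-5},\qquad\beta=q^{14},\qquad N=q^{100d},\qquad T=q^{114d}.$$

Given kernels $P_0,\dots,P_{t-1}$, define a law $\nu_t$ as follows. Draw a state from $\nu$. Then repeatedly choose uniformly among $t+1$ options, which are to apply one of the $t$ kernels or to stop. Return the state at which the process stops. A draw takes $t$ MTM steps on average.

**Algorithm 1: Adaptive MTM with a covariance search**

*Input.* The unnormalized target, a sampler for $\nu$, and $M,\tau,\varepsilon,r,R$.

*Procedure.* For $t=0,\dots,T-1$:

1. Run Algorithm 2, interrupting it after $N$ queries if it has not finished. Answer each query $\Gamma$ by the average $\hat b(\Gamma)$ of $\alpha(X,X+Z)$ over $q^{13}$ fresh independent draws of $X\sim\nu_t$ and $Z\sim\mathcal N(0,I+\Gamma)$.
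2. Let $\mathcal D_t$ be the list of all matrices $I+\Gamma$ used in step 1, and put $P_t=P_{\mathcal D_t}$.

*Output.* The sampler for $\hat\nu=\nu_t$, with $t$ drawn uniformly from $\{0,\dots,T-1\}$.

### 3.3. Covariance search

Let $U=\{u\in q^{-23}\mathbb Z^d:|u|\leq q^{18}\}$, so that $|U|\leq q^{42d}$. For $\Gamma\succ0$ and $u\in U$, define
$$\Gamma[u]=\Gamma+ww^\top,\qquad w=\Gamma^{1/2}u .$$
Call $u$ *admissible* for $\Gamma$ if $|w|\leq2\kappa$. Call $\Gamma$ and $\Gamma'$ *similar* if $\Gamma/\beta\preceq\Gamma'\preceq\beta\Gamma$.

**Algorithm 2: Covariance search**

*Subroutine* $\mathrm{Grow}(\Gamma)$. Query $\Gamma$, and query $\Gamma[u]$ for every admissible $u$. If one such $u$ has $|u|\geq1$ and $\hat b(\Gamma)-\hat b(\Gamma[u])\leq\eta$, replace $\Gamma$ by $\Gamma[u]$ and repeat. Otherwise return $\Gamma$.

*Procedure.*

1. Start an archive with the single member $\mathrm{Grow}(q^{-3}I)$.
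2. Take an unprocessed member $\Gamma$ and put $\Lambda=\Gamma/\beta$. For each $u$ admissible for $\Lambda$, compute $\mathrm{Grow}(\Lambda[u])$. Add the result to the archive unless it is similar to a current member.
3. Repeat step 2 until every member has been processed.

In view of (3.1), this procedure looks for ellipsoids that carry spectral mass. It resembles in spirit the search for large Fourier coefficients of Kushilevitz and Mansour (1993), although here the spectrum need not be sparse.

## 4. Validity

### 4.1. Comparison with every hand tuning

**Theorem 4.1.** *Let $\pi$ be any probability density on $\mathbb R^d$, let $\nu\leq M\pi$ be a probability law, and let $\tau\geq1$, $0<r\leq R$ and $0<\varepsilon\leq1/2$. With probability at least $1-\varepsilon$, Algorithm 1 outputs a sampler whose law satisfies*
$$\|\hat\nu-\pi\|_{\rm TV}\leq\mathrm{opt}(\tau)+\varepsilon .$$
*The expected number of target evaluations and of draws from $\nu$, for the learning and for each later draw from $\hat\nu$, is at most*
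$$\left\{\frac{dM\tau\log(eR/r)}{\varepsilon}\right\}^{Cd}.$$

The proof rests on three propositions, which are proved in Appendix A. The first describes what the search finds.

**Proposition 4.1.** *Let $b(\Gamma)=\int e^{-\xi^\top\Gamma\xi/2}\,m(d\xi)$, where the measure $m$ has mass at most one and $\int|\xi|^2m(d\xi)\leq1$. Suppose that every answer given to Algorithm 2 is within $\eta/4$ of $b$. Then the algorithm finishes in fewer than $N$ queries. Moreover, for every vector $v$ with $|v|\leq\kappa$, some queried matrix $\Gamma$ satisfies*
$$\Gamma\succeq vv^\top\qquad\text{and}\qquad b(\Gamma)\geq b(vv^\top)-1/q .$$

The acceptance rates in Algorithm 1 are measured under $\nu_t$, which may have missed entire modes. The second proposition shows that these local measurements suffice.

**Proposition 4.2.** *Let $0\leq g\leq\sqrt M$, $\Sigma'\succeq\Sigma$ and $0<\delta\leq1$. If*
$$B_\Sigma(g,g)-B_{\Sigma'}(g,g)\leq\delta\qquad\text{and}\qquad\mathcal E_{\Sigma'}(g)\leq\delta^2,$$
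*then $\mathcal E_\Sigma(g)\leq4M\sqrt\delta$.*

The third turns approximate stationarity into a comparison with hand tuning.

**Proposition 4.3.** *Let $\rho_0=d\nu/d\pi$. Let $L$ be a finite nonnegative combination of operators $I-P$, with each $P$ a $\pi$-reversible kernel, and put $\rho=(I+L)^{-1}\rho_0$. If $V_\Sigma(\rho)\leq\chi$ for every covariance used by a hand tuning with budget $\tau$, then*
$$\|\rho\pi-\pi\|_{\rm TV}\leq\|\nu P^{(1)}\cdots P^{(n)}-\pi\|_{\rm TV}+2\sqrt{M\tau\chi}.$$

*Proof of Theorem 4.1.* Each of the $T$ rounds makes at most $N$ queries, and each query uses $q^{13}$ draws. A draw takes fewer than $T$ steps on average, and a step uses at most $2N$ evaluations. The expected cost is therefore at most $q^{450d}$, which has the stated form.

*Step 1: in most rounds the new proposals change little.* Put $L_t=\sum_{s<t}(I-P_s)$. Summing a geometric series shows that $\nu_t$ has density
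$$\rho_t=(I+L_t)^{-1}\rho_0$$
with respect to $\pi$. The operator $(I+L_t)^{-1}$ is Markov and self-adjoint, so $0\leq\rho_t\leq M$.

Let $J_t=\langle\rho_0,\rho_t\rangle\in[0,M]$ and $f=\rho_t-\rho_{t+1}$. Since $(I+L_t)f=(I-P_t)\rho_{t+1}$,
$$J_t-J_{t+1}=\langle\rho_t,(I-P_t)\rho_{t+1}\rangle=\langle f,(I+L_t)f\rangle+\mathcal E_{P_t}(\rho_{t+1}).$$
It follows that
$$\mathcal E_{P_t}(\rho_t)\leq2\mathcal E_{P_t}(\rho_{t+1})+4\langle f,f\rangle\leq4(J_t-J_{t+1}).$$
Hence $\sum_{t<T}\mathcal E_{P_t}(\rho_t)\leq4M$ in every run. The randomly chosen round therefore satisfies
$$\mathcal E_{P_t}(\rho_t)\leq q^{-11}/N, \tag{4.1}$$
except with probability at most $4MNq^{11}/T\leq1/q$. This kind of potential argument also underlies the locally stationary distributions of Liu et al. (2024).

By Hoeffding's inequality, all answers in all rounds are within $\eta/8$ of their conditional means, except with probability at most $2TNe^{-q^3/32}\leq1/q$. Since $2/q\leq\varepsilon$, we may assume that this holds together with (4.1).

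*Step 2: the search is accurate in the chosen round.* Write $\rho=\rho_t$ and $g=\sqrt\rho$. For every $\Sigma'\in\mathcal D_t$, Proposition 2.1 and (4.1) give $\mathcal E_{\Sigma'}(\rho)\leq q^{-11}$. Since $\{g(x)-g(y)\}^2\leq|\rho(x)-\rho(y)|$,
$$\mathcal E_{\Sigma'}(g)\leq\tfrac12V_{\Sigma'}(\rho)\leq q^{-11/2}\leq\eta/8. \tag{4.2}$$
By (2.1), the conditional mean of the answer to a query $\Gamma$ is
$$B_{I+\Gamma}(\rho,1)=B_{I+\Gamma}(g,g)+\mathcal E_{I+\Gamma}(g).$$
Every answer given in this round is thus within $\eta/4$ of $b(\Gamma):=B_{I+\Gamma}(g,g)$.

By (3.1), $b$ has the form required in Proposition 4.1, with $m(d\xi)=e^{-|\xi|^2/2}\mu_g(d\xi)$. The search was not interrupted, since otherwise we could continue it with exact values of $b$ and contradict the bound on the number of queries. So the conclusion of Proposition 4.1 holds.

Apply Proposition 4.2 with $\Sigma=I+vv^\top$, $\Sigma'=I+\Gamma$ and $\delta=1/q$, using (4.2). This gives
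$$\mathcal E_{I+vv^\top}(g)\leq4M/\sqrt q\qquad\text{for all }|v|\leq\kappa. \tag{4.3}$$

*Step 3: general covariances.* Let $I\preceq\Sigma\preceq R^2I$, and write $\Sigma=I+SS^\top$ with $\|S\|\leq R$. A standard normal vector has the law of $Y\vartheta$, where $\vartheta$ is uniform on the sphere and $Y$ is independent with density proportional to $|y|^{d-1}e^{-y^2/2}$ on $\mathbb R$.

The ratio of the density of $Y$ to that of $\mathcal N(0,d)$ is largest at $y^2=d$. Stirling's lower bound for the gamma function shows that it is at most $\sqrt{ed/2}\leq2\sqrt d$ there. Consequently
$$Q_\Sigma\leq2\sqrt d\ \mathbb E\,Q_{I+vv^\top},\qquad v=\sqrt d\,S\vartheta,\quad|v|\leq\kappa .$$
By (4.3), $\mathcal E_\Sigma(g)\leq8M\sqrt{d/q}$. Since $\int\{g(x)+g(y)\}^2dQ_\Sigma\leq4$, the Cauchy–Schwarz inequality and (3.4) give
$$V_\Sigma(\rho)\leq2\sqrt{2\mathcal E_\Sigma(g)}\leq8\sqrt M\,(d/q)^{1/4}\leq\frac{\varepsilon^2}{4M\tau}.$$
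Proposition 4.3 completes the proof. ∎

### 4.2. Generalization to unbounded parameter spaces

The range $[r,R]$ is needed only to find good covariances. The number of covariances required does not depend on it.

**Theorem 4.2.** *For every probability density $\pi$ on $\mathbb R^d$ and every $\delta\in(0,1/2]$, there is a list $\mathcal D$ of at most $(d/\delta)^{Cd^2}$ positive definite matrices with the following property. For every $\Sigma\succeq0$ there is $\Sigma'\in\mathcal D$ such that*
$$\Phi_{\Sigma'}(A)\geq\Phi_\Sigma(A)-\delta\qquad\text{for all measurable }A.$$

*Proof.* See Appendix A.3. ∎

**Corollary 4.1.** *For every $\pi$, $M\geq1$, $\tau\geq1$ and $\varepsilon\in(0,1/2]$, there is a single MTM kernel $P$ with the following property. From every $\nu\leq M\pi$, a geometric number of steps of $P$ has total variation error at most $\mathrm{opt}_\infty(\tau)+\varepsilon$. Both the number of tries and the mean number of steps are at most $(dM\tau/\varepsilon)^{Cd^2}$.*

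*Proof.* Take $\mathcal D$ from Theorem 4.2 with $\delta=\varepsilon^2/(12M^2\tau)$. Put $P=P_{\mathcal D}$ and $\lambda=2M|\mathcal D|/\delta^2$. After a geometric number of steps with mean $\lambda$, the density is $\rho=\{I+\lambda(I-P)\}^{-1}\rho_0$.

We have $\lambda\mathcal E_P(\rho)=\langle\rho_0-\rho,\rho\rangle\leq M$. By Proposition 2.1, $V_{\Sigma'}(\rho)\leq\delta$ for all $\Sigma'\in\mathcal D$. The identity $V_\Sigma(\rho)=2\int_0^M\Phi_\Sigma(\{\rho>s\})\,ds$ then gives $V_\Sigma(\rho)\leq3M\delta$ for every $\Sigma$. Apply Proposition 4.3. ∎

### 4.3. Necessity of the exponent

**Theorem 4.3.** *For each $d\geq2$ there is $c_d>0$ such that the following holds. Let $M\geq2$, $\tau\geq1/c_d$, $r=1$ and $R=2M\tau$. Suppose that an algorithm, given the unnormalized target and draws from $\nu\leq M\pi$, always outputs a point whose law is within $\mathrm{opt}(\tau)+1/8$ of $\pi$. Then on some target it makes at least $c_d(M\tau)^{d-1}$ evaluations on average.*

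*Proof.* We hide a distant mode in a random direction. Let $\nu$ be uniform on the unit ball. For a unit vector $\vartheta$, let the unnormalized target be the indicator of the union of this ball and the cylinder
$$\{s\vartheta+y:\ D\leq s\leq D+\ell,\ y\perp\vartheta,\ |y|\leq1\}.$$
Choose $\ell\leq2M$ so that the ball has probability $1/M$. Put $D=c'M\tau$, where $c'\leq1$ depends only on $d$. For large $\tau$ we have $D\geq2M$.

Consider the Metropolis kernel with $\Sigma=I+D^2\vartheta\vartheta^\top$. Its proposal density between any two points of the support is at least a constant multiple of $1/D$, and all such proposals are accepted. Thus $P(x,\cdot)\geq(c''M/D)\pi$ on the support, with $c''>0$ depending only on $d$. For small $c'$, this gives $\mathrm{opt}(\tau)\leq e^{-c''/c'}\leq1/8$. The algorithm's output must therefore lie in the cylinder with probability at least $1/4$.

Now take $\vartheta$ uniform. Any fixed point lies in the cylinder with probability at most $C_dD^{1-d}$, and the answers do not depend on $\vartheta$ until the cylinder is first hit. Suppose the mean number of evaluations is at most $n$ for every $\vartheta$. Then at most $8n$ are made with probability at least $7/8$. Counting the output as one more evaluation, we obtain
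$$1/8\leq(8n+1)\,C_dD^{1-d},$$
and the claim follows. ∎

## 5. Discussion

Fontaine and Bédard intended adaptive MTM for low-dimensional targets with difficult geometry. In that regime, and from a warm initial law, Theorem 4.1 shows that adaptation can replace hand tuning. The target may have any number of modes, ridges or scales, and the hand-tuned proposals may jump across regions of zero density. In the worst case, the exponent of $M\tau$ in the cost is of order $d$.

The result has four limits.

- It uses many independent starts from $\nu$, rather than one chain.
- It says nothing about the efficiency of the particular updates proposed by Fontaine and Bédard.
- The benchmark does not include competitors that retune themselves along their own trajectory.
- We do not know whether the power of $\log(eR/r)$ can be made independent of $d$.

## Appendix A: Proofs

We twice use the following standard consequence of Cramer's rule, which gives the barycentric spanners of Awerbuch and Kleinberg (2008). Let $Z$ be a finite set spanning $\mathbb R^d$. Let the columns of $\Xi$ be $d$ points of $Z$ that maximize $|\det\Xi|$. Then all coordinates of $\Xi^{-1}\xi$ lie in $[-1,1]$ for $\xi\in Z$, so
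$$|\Xi^{-1}\xi|\leq\sqrt d\qquad\text{for every }\xi\in Z. \tag{A.1}$$
The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$.

### A.1. Results on the covariance search

Assume the hypotheses of Proposition 4.1, and recall that $d\leq q$ and $1\leq\kappa\leq e^q$. Writing $\zeta=\Gamma^{1/2}\xi$, define
$$F(\Gamma)=\int\zeta\zeta^\top e^{-|\zeta|^2/2}\,m(d\xi).$$
The two assumptions on $m$ give $F(\Gamma)\preceq I$ and $F(\Gamma)\preceq\Gamma$. Call $\Gamma$ *saturated* if
$$q^{-6}I\preceq\Gamma\preceq q^3\kappa^2I\qquad\text{and}\qquad H(\Gamma):=\frac{F(\Gamma)}\eta+\frac\Gamma{\kappa^2}\succeq\frac15I. \tag{A.2}$$

**Lemma A.1.** *Every call to* Grow *makes fewer than $4q^2$ replacements and returns a saturated matrix.*

*Proof.* Suppose first that the input lies between $q^{-20}I$ and $5\kappa^2I$. Each replacement multiplies the determinant by $1+|u|^2\geq2$ and adds at most $4\kappa^2$ to the norm. After $n$ replacements,
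$$2^n\leq\{(5+4n)\kappa^2q^{20}\}^d .$$
This fails at $n=4q^2$, where the logarithm of the right side is at most $2q^2+O(q\log q)$. So the call ends earlier, with an output $\Gamma\preceq q^3\kappa^2I$.

Let $u\in U$ with $|u|\geq1$. If $u$ is not admissible for the output, then $u^\top\Gamma u>4\kappa^2$. If it is admissible, then it failed the test in Grow, so
$$\eta/2<b(\Gamma)-b(\Gamma[u])=\int\{1-e^{-(u\cdot\zeta)^2/2}\}e^{-|\zeta|^2/2}\,m(d\xi)\leq\tfrac12u^\top F(\Gamma)u .$$
In both cases $u^\top H(\Gamma)u\geq1$.

For a unit vector $z$, choose $u\in U$ within $q^{-22}$ of $2z$. Since $\|H(\Gamma)\|\leq q^6$, we get $2|H(\Gamma)^{1/2}z|\geq1-q^{-19}$. Thus $H(\Gamma)\succeq I/5$. Combining this with $F(\Gamma)\preceq\Gamma$ gives $\Gamma\succeq q^{-6}I$.

It remains to check the assumption on the input. It holds for $q^{-3}I$. Every later input is an admissible extension of $\Gamma/\beta$ with $\Gamma$ saturated, so it holds by induction. ∎

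**Lemma A.2.** *A family of pairwise dissimilar saturated matrices has at most $q^{13d}$ members.*

*Proof.* Complete $m$ to a probability measure by adding an atom at zero, and draw $\xi_1,\dots,\xi_n$ independently from it, with $n=q^{12}$. Let $Z_0$ consist of these points and of $e_1/\kappa,\dots,e_d/\kappa$. Say that a matrix $\Xi$ with $d$ columns from $Z_0$ *captures* $\Gamma$ if
$$q^{-8}I\preceq\Xi^\top\Gamma\,\Xi\preceq q^6I .$$
Two matrices captured by the same $\Xi$ are similar.

Fix a saturated $\Gamma$. We show that it is captured with probability at least $3/4$. Let $\hat F$ be the empirical version of $F(\Gamma)$. Each summand has Frobenius norm at most one, so Chebyshev's inequality gives $\|\hat F-F(\Gamma)\|\leq2q^{-6}$ with probability at least $3/4$. On this event,
$$\hat F/\eta+\Gamma/\kappa^2\succeq(1/5-2/q)I .$$

Let $Z=\{\xi\in Z_0:|\Gamma^{1/2}\xi|\leq q^2\}$. By (A.2), this set contains every $e_j/\kappa$. The sample points outside $Z$ contribute at most $q^9e^{-q^4/2}$ to the norm of $\hat F/\eta$. Also, $\Gamma/\kappa^2$ is the sum of $\zeta\zeta^\top$ over the points $\xi=e_j/\kappa$. Hence, for every unit vector $z$,
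$$(q^5+d)\max_{\xi\in Z}(z\cdot\Gamma^{1/2}\xi)^2\geq\frac16,\qquad\text{so}\qquad\max_{\xi\in Z}|z\cdot\Gamma^{1/2}\xi|\geq q^{-3}.$$
Choose $\Xi$ from $Z$ as in (A.1). Then
$$q^{-3}/\sqrt d\leq|\Xi^\top\Gamma^{1/2}z|\leq\sqrt d\,q^2$$
for every unit $z$, so $\Xi$ captures $\Gamma$.

In a dissimilar family of size $k$, the expected number of captured members is at least $3k/4$. There are at most $(n+d)^d$ matrices $\Xi$, and each captures at most one member. Therefore $k\leq\frac43(n+d)^d\leq q^{13d}$. ∎

*Proof of Proposition 4.1.* By the two lemmas, the archive never has more than $q^{13d}$ members. The number of queries is at most
$$(1+q^{13d}|U|)\cdot4q^2\,(|U|+1)<N .$$

Fix $v$ with $|v|\leq\kappa$. Put $\theta=q^{-3}$ and $b_v(\Gamma)=b(\Gamma+vv^\top)$. The function $b_v$ is nonincreasing for the order $\preceq$. We need three facts.

(i) For every $\Gamma\succeq0$, we have $b((1+\theta)\Gamma)\geq b(\Gamma)-\theta$. This holds because $e^{-s}-e^{-(1+\theta)s}\leq\theta$ for $s\geq0$.

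(ii) A call to Grow lowers $b_v$ by at most $6\theta$. Indeed, the integral representation shows that each replacement satisfies
$$b_v(\Gamma)-b_v(\Gamma[u])\leq b(\Gamma)-b(\Gamma[u])\leq3\eta/2,$$
and there are fewer than $4q^2$ replacements.

(iii) Let $\Lambda=\Gamma/\beta$ with $\Gamma$ in the archive, and let $0\leq s\leq1$ satisfy $s|\Lambda^{-1/2}v|\leq q^{17}$. Then some admissible $u$ satisfies
$$s^2vv^\top\preceq\Lambda[u]\preceq(1+\theta)\Lambda+s^2vv^\top. \tag{A.3}$$
To see this, let $u_0=s\Lambda^{-1/2}v$ and choose $u\in U$ within $q^{-22}$ of $u_0$. Then $\|uu^\top-u_0u_0^\top\|\leq\theta$, which gives (A.3). It also gives $|\Lambda^{1/2}u|^2\leq\theta\|\Lambda\|+\kappa^2\leq2\kappa^2$, so $u$ is admissible.

We now follow $v$ through the final archive. Let $\Lambda_0$ be the first member divided by $\beta$. The second-moment bound on $m$ gives $b_v(\theta I)\geq b(vv^\top)-\theta$. By (ii),
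$$b_v(\Lambda_0)\geq b(vv^\top)-7\theta .$$
Given $\Lambda_i$, put $\ell_i=|\Lambda_i^{-1/2}v|$. Note that $\ell_0\leq q^{10}\kappa$.

Suppose that $\ell_i>q^{17}$. Apply (iii) with $s=2\beta/\ell_i$, which satisfies $s^2\leq\theta$. Then
$$\Lambda_i[u]+vv^\top\preceq(1+\theta)(\Lambda_i+vv^\top).$$
The algorithm computes $\Gamma'=\mathrm{Grow}(\Lambda_i[u])$, and (i) and (ii) give $b_v(\Gamma')\geq b_v(\Lambda_i)-7\theta$.

Some member $\Gamma''$ of the archive is similar to $\Gamma'$, possibly $\Gamma'$ itself. Put $\Lambda_{i+1}=\Gamma''/\beta$, so that $\Gamma'/\beta^2\preceq\Lambda_{i+1}\preceq\Gamma'$. Since $\Gamma'\succeq s^2vv^\top$, we conclude that
$$b_v(\Lambda_{i+1})\geq b_v(\Lambda_i)-7\theta,\qquad\ell_{i+1}\leq\beta/s=\ell_i/2 .$$

After at most $2q$ such steps we have $\ell_i\leq q^{17}$. Apply (iii) with $s=1$. The matrix $\Gamma=\Lambda_i[u]$ is queried and satisfies $\Gamma\succeq vv^\top$. By (i),
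$$b(\Gamma)\geq b_v(\Lambda_i)-\theta\geq b(vv^\top)-(14q+8)\theta\geq b(vv^\top)-1/q .\qquad∎$$

### A.2. Results on approximate stationarity

*Proof of Proposition 4.2.* By (3.1), the quadratic form $\Delta(h)=B_\Sigma(h,h)-B_{\Sigma'}(h,h)$ is nonnegative, and $\Delta(1)\leq1$. Put $G=g+\sqrt\delta$. Then
$$\Delta(G)\leq2\Delta(g)+2\delta\Delta(1)\leq4\delta .$$
Apply (3.2) to $G$ with $A=\{g>s\}$, and integrate over $s\in[0,\sqrt M]$. By symmetry of the flows,
$$\frac12\int G(x)G(y)|g(x)-g(y)|\,dQ_\Sigma\leq\frac12\int G(x)G(y)|g(x)-g(y)|\,dQ_{\Sigma'}+\delta\sqrt M .$$
We have $\sqrt\delta\,|g(x)-g(y)|\leq G(x)G(y)\leq4M$. Using the lower bound on the left and the upper bound on the right,
$$\sqrt\delta\,\mathcal E_\Sigma(g)\leq2MV_{\Sigma'}(g)+\delta\sqrt M\leq(2\sqrt2+1)M\delta\leq4M\delta .\qquad∎$$

*Proof of Proposition 4.3.* For $s>0$, put $h=\min\{1,(\rho-1)_+/s\}$. Then
$$\|\rho\pi-\pi\|_{\rm TV}=\pi\{(\rho-1)_+\}\leq\pi(\rho h)-\pi(h)+s. \tag{A.4}$$
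Since $h$ is a nondecreasing function of $\rho$, every reversible $P$ satisfies
$$\langle(I-P)\rho,h\rangle=\frac12\int\{\rho(x)-\rho(y)\}\{h(x)-h(y)\}\,\pi(dx)P(x,dy)\geq0 .$$
As $\rho_0-\rho=L\rho$, it follows that $\pi(\rho h)\leq\nu(h)$.

Let $\nu_*=\nu P^{(1)}\cdots P^{(n)}$. Each intermediate law of the hand-tuned chain is at most $M\pi$. Also $|h(x)-h(y)|\leq|\rho(x)-\rho(y)|/s$. A telescoping sum and Proposition 2.1 therefore give
$$|\nu_*(h)-\nu(h)|\leq M\sum_{i=1}^n\pi\big(|P^{(i)}h-h|\big)\leq M\tau\chi/s .$$
Finally, $\nu_*(h)-\pi(h)\leq\|\nu_*-\pi\|_{\rm TV}$ because $0\leq h\leq1$. Substituting these bounds in (A.4),
$$\|\rho\pi-\pi\|_{\rm TV}\leq\|\nu_*-\pi\|_{\rm TV}+s+M\tau\chi/s .$$
Take the infimum over $s$. ∎

### A.3. Proof of Theorem 4.2

Let $\mu$ be the probability measure in (3.1) for $g=1$, so that $a(\Sigma)=\int e^{-\xi^\top\Sigma\xi/2}\mu(d\xi)$. If $a(\Sigma)\leq\delta$, then any $\Sigma'$ has the required property. We put $I$ in the list for this case.

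The measure $\mu$ gives no mass to hyperplanes. By Dini's theorem, $\int e^{-s(z\cdot\xi)^2/2}\mu(d\xi)\to0$ as $s\to\infty$, uniformly over unit vectors $z$. Hence there is $R_0<\infty$ such that $a(\Sigma)>\delta$ implies $\|\Sigma\|\leq R_0^2$.

Consider the sets
$$\{\xi:\ \xi^\top\Sigma\xi\leq2/\delta,\ \ \xi^\top S\xi>d\},\qquad\Sigma,S\succeq0 .$$
In the variable $\xi\xi^\top$ they are intersections of two half-spaces, so their VC dimension is $O(d^2)$. We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989): for a probability measure and a suitably measurable class of VC dimension $k$, some set of $O(k\delta^{-1}\log(1/\delta))$ points meets every member of measure greater than $\delta$. Let $Z_0$ be such a net for $\mu$, together with $e_1/R_0,\dots,e_d/R_0$.

Fix $\Sigma$ with $\|\Sigma\|\leq R_0^2$. The set $Z=\{\xi\in Z_0:\xi^\top\Sigma\xi\leq2/\delta\}$ contains every $e_j/R_0$, so it spans $\mathbb R^d$. Choose $\Xi$ from $Z$ as in (A.1). The set
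$$\{\xi:\ \xi^\top\Sigma\xi\leq2/\delta,\ \ |\Xi^{-1}\xi|^2>d\}$$
contains no point of $Z_0$, and so has $\mu$-measure at most $\delta$.

The entries of $H=\Xi^\top\Sigma\,\Xi$ are at most $2/\delta$ in absolute value. Round them symmetrically to the nearest multiples of $\delta/d^2$, and add $(\delta/d)I$. This gives a positive definite $H'$ with
$$H\preceq H'\preceq H+(2\delta/d)I .$$
Put $\Sigma'=\Xi^{-\top}H'\,\Xi^{-1}$. Then $\Sigma'\succeq\Sigma$, and $\xi^\top(\Sigma'-\Sigma)\xi\leq2\delta$ whenever $|\Xi^{-1}\xi|^2\leq d$.

Split the integral for $a(\Sigma)-a(\Sigma')$ into the region $\xi^\top\Sigma\xi>2/\delta$, the exceptional set above, and the remainder. This gives
$$a(\Sigma)-a(\Sigma')\leq e^{-1/\delta}+\delta+\delta\leq3\delta .$$
By (3.3), $\Phi_{\Sigma'}(A)\geq\Phi_\Sigma(A)-\delta$ for all $A$.

The matrix $\Sigma'$ is determined by the pair $(\Xi,H')$. There are at most
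$$|Z_0|^d\,(6d^2/\delta^2)^{d(d+1)/2}\leq(d/\delta)^{Cd^2}$$
such pairs, whatever the value of $R_0$. ∎
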